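# How many followers must the leader control? A dichotomy for the alternating direction method for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A separable monotone variational inequality with linear coupling constraints can be read as a game with one leader and $m$ followers. We let the followers solve their augmented Lagrangian subproblems exactly, one after another in a fixed order. Between sweeps, the leader sets the multiplier and may overwrite the decisions of a prescribed set of followers. For continuous mappings and constraint matrices of full column rank, we prove that she can obtain convergence on all solvable problems if and only if she controls all but at most one of the followers $2,\dots,m$. In that case a linear correction gives an $O(1/N)$ ergodic gap. Otherwise, there is a Lipschitz problem with at most five constraints on which, from almost every starting point, the distance to the (unbounded) solution set tends to infinity whatever the leader does. Moreover, if she learns the mappings only from the responses and the penalty is fixed, reaching a fixed accuracy requires exponentially many sweeps in the dimension. This holds even when the solution is unique and she may output any point. The counterexamples use mappings that are not gradients.

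**Keywords:** Stackelberg game; variational inequality; alternating direction method; correction step; divergence; complexity lower bound

## 1 Introduction

Let $\mathcal X_i\subseteq\mathbb R^{n_i}$ be nonempty closed convex sets, let $f_i:\mathcal X_i\to\mathbb R^{n_i}$ be monotone, and let $A_i\in\mathbb R^{l\times n_i}$ for $i=1,\dots,m$, where $m\ge2$. Given $b\in\mathbb R^l$, we seek $u^*\in\mathcal U=\prod_i\mathcal X_i\times\mathbb R^l$ with

$$(u-u^*)^TF(u^*)\ge0,\quad\forall u\in\mathcal U,\tag{1.1}$$

where

$$u=\begin{pmatrix}x_1\\ \vdots\\ x_m\\ \lambda\end{pmatrix},\qquad F(u)=\begin{pmatrix}f_1(x_1)-A_1^T\lambda\\ \vdots\\ f_m(x_m)-A_m^T\lambda\\ \sum_iA_ix_i-b\end{pmatrix}.\tag{1.2}$$

Following Yan and Wen [1], we regard $\lambda$ as the decision of a leader and $x_i$ as the decision of follower $i$.

In the alternating direction method [2], the followers move in turn. Given $(x^k,\lambda^k)$ and a symmetric positive definite penalty matrix $H$, a *sweep* finds $\tilde x_i^k\in\mathcal X_i$, for $i=1,\dots,m$, such that

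$$(x_i-\tilde x_i^k)^T\Big\{f_i(\tilde x_i^k)-A_i^T\Big[\lambda^k-H\Big(\sum_{j\le i}A_j\tilde x_j^k+\sum_{j>i}A_jx_j^k-b\Big)\Big]\Big\}\ge0,\quad\forall x_i\in\mathcal X_i.\tag{1.3}$$

In the parallel splitting method [3], they move simultaneously, so follower $i$ uses $x_j^k$ for every $j\ne i$.

With the usual multiplier update, the sequential method converges for $m=2$ [4]. Chen, He, Ye and Yuan [5] showed that it can diverge for $m=3$. Two kinds of remedy leave the subproblems unchanged. The first corrects the decisions after each sweep, as in Gaussian back substitution [6] and the framework of [7]. The second changes only the multiplier update. Hong and Luo [8] proved convergence for small dual steps under error bound assumptions. Xu and Wang [9] recently showed that no problem-independent interval of dual steps works on a class of three-block quadratic programs, and they gave a convergent backtracking rule for that class. The counterexamples in [5, 9] defeat particular multiplier updates. They leave open whether a better update, perhaps nonlinear or tailored to the problem, always exists.

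This question is central to the game interpretation. Yan and Wen [1] objected to correction steps because they give the leader power over other players' decisions. They proposed a parallel method in which only $\lambda$ is corrected, and they listed the removal of strong monotonicity as a goal. For simultaneous play, the exchange method [10, 11] meets that goal once it is written as a multiplier rule (Remark 3.3). We do not use the convergence theorem of [1], whose estimate (4.7) needs an additional factor $m$.

Our aim is to determine how much power the leader needs when play is sequential. Fix a set $\mathcal C$ of *controlled* followers. After sweep $k$, the leader chooses $\lambda^{k+1}\in\mathbb R^l$ and $x_i^{k+1}\in\mathbb R^{n_i}$ for $i\in\mathcal C$, in any way. The other followers are *free* and keep $x_i^{k+1}=\tilde x_i^k$. Since $x_1^k$ does not occur in (1.3), the relevant number is

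$$\nu=\big|\{2,\dots,m\}\setminus\mathcal C\big|.\tag{1.4}$$

For solvable problems with continuous monotone $f_i$ and matrices $A_i$ of full column rank, we prove the following.

* If $\nu\le1$, a linear correction that does not depend on the $f_i$ always converges. Its ergodic gap after $N$ sweeps is $O(1/N)$, independently of the dimension (Theorem 4.2).
* If $\nu\ge2$, there is a fixed problem on which no sequence of multipliers and corrections gives convergence. For every scalar penalty and almost every starting point, the distance to the solution set tends to infinity (Theorem 5.2). The solution set of this problem is unbounded.
* If $\nu\ge2$, uniqueness of the solution does not restore efficiency. With a fixed penalty, a leader who learns the $f_i$ only from the responses needs $e^{\Omega(l)}$ sweeps in the worst case to reach a fixed accuracy, even with randomization and arbitrary post-processing (Theorem 5.3).

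Thus sequential play requires control of at least $m-2$ followers, while simultaneous play requires control of none. For a leader who sets only the multiplier, three sequential followers are exponentially harder to coordinate than three simultaneous ones. The negative results use mappings that are not gradients, and they make no claim about convex programs.

Related impossibility theorems are due to Ryu [12] and to Malitsky and Tam [13]. They bound the memory of splitting methods built from resolvents and fixed linear operations. Here the leader's memory and computation are unrestricted, and the obstruction lies in the sweep itself.

Section 2 fixes the notation. Section 3 presents the method for $\nu\le1$, and Section 4 proves its convergence. Section 5 contains the counterexamples, which are the main contribution. Section 6 concludes.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $\|v\|_S^2=v^TSv$. We write $t_+=\max\{t,0\}$. We identify $\mathbb R^2$ with $\mathbb C$ and denote the imaginary unit by $\mathrm i$. Inner products are always real.

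**Definition 2.1** Problem (1.1)-(1.2) is *admissible* if it has a solution, every $f_i$ is continuous and monotone, and every $A_i$ has full column rank.

For an admissible problem, $F$ is monotone. Each subproblem in (1.3) is strongly monotone and has exactly one solution.

Replacing $(A_i,b,\lambda)$ by $(H^{1/2}A_i,H^{1/2}b,H^{-1/2}\lambda)$ reduces a fixed penalty matrix to the identity. We therefore take $H=I$, except in Theorem 5.2. Let $p_i^k$ denote the expression in square brackets in (1.3). It is the price that follower $i$ effectively faces, and it satisfies

$$p_i^k=p_{i-1}^k+HA_i(x_i^k-\tilde x_i^k),\quad i=2,\dots,m.\tag{2.1}$$

If $\mathcal X_i=\mathbb R^{n_i}$, then (1.3) reads

$$f_i(\tilde x_i^k)=A_i^Tp_i^k.\tag{2.2}$$

Accuracy is measured by the restricted gap function, as in [14].

**Definition 2.2** Let $\|u\|_A^2=\sum_i\|A_ix_i\|^2+\|\lambda\|^2$. For a starting point $u^0$ and $\bar u\in\mathcal U$, put

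$$\operatorname{gap}(\bar u)=\sup\big\{(\bar u-u)^TF(u):\ u\in\mathcal U,\ \|u-u^0\|_A\le1\big\}.$$

We use two classical facts.

(a) *Kirszbraun's theorem* [15]. A Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ extends to $\mathbb R^n$ with the same Lipschitz constant.

(b) *Spherical caps* [16]. For a unit vector $e\in\mathbb R^d$, the set of unit vectors $x$ with $x^Te\ge1/2$ has normalized surface measure at most $\exp(-d/8)$.

## 3 A method with two free followers

Suppose $\nu\le1$. Choose $j\in\{2,\dots,m\}$ so that every follower other than $1$ and $j$ is controlled. We work in the space

$$\mathcal V=\mathbb R^l\times\operatorname{ran}A_2\times\dots\times\operatorname{ran}A_m,$$

and associate with $u=(x,\lambda)$ the vector $v=(\lambda,A_2x_2,\dots,A_mx_m)\in\mathcal V$. Transposes denote adjoints on this space.

Let $P_i$ be the orthogonal projection onto $\operatorname{ran}A_i$. For $d=(d_1,\dots,d_m)\in\mathcal V$, define

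$$Ld=d_1-\sum_{i=2}^md_i,\qquad (Qd)_1=Ld,\qquad (Qd)_i=P_i\sum_{h=2}^id_h\quad(i\ge2).$$

Expanding the squares gives

$$2d^TQd=\|d\|^2+\|Ld\|^2.\tag{3.1}$$

In particular, $Q$ is invertible. Let $E:\operatorname{ran}A_j\to\mathcal V$ insert a vector in position $j$, and set

$$V=Q^{-1}E,\qquad B=I-VE^T,\qquad M=EE^T+\alpha B^TB,\qquad\alpha=\frac1{4(m+1)}.$$

**Algorithm 3.1** (Sequential method leaving followers $1$ and $j$ free)

S0. Choose $u^0\in\mathcal U$ and set $k=0$.

S1. Perform the sweep (1.3). Put $\tilde\lambda^k=p_1^k$, $\tilde u^k=(\tilde x^k,\tilde\lambda^k)$ and $d^k=v^k-\tilde v^k$.

S2. Set $x_1^{k+1}=\tilde x_1^k$, and obtain $\lambda^{k+1},x_2^{k+1},\dots,x_m^{k+1}$ from

$$v^{k+1}=v^k-Q^{-T}Md^k.\tag{3.2}$$

S3. Increase $k$ by one and return to S1.

**Remark 3.1** Follower $j$ is indeed free. To see this, let $d=V\xi$, so that $Qd=E\xi$. Rows $2,\dots,j$ give successively $d_2=\dots=d_{j-1}=0$ and $d_j=\xi$. Row $1$ gives $Ld=0$. With (3.1), we obtain

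$$E^TV=I,\qquad\|V\xi\|^2=2\|\xi\|^2.\tag{3.3}$$

Hence $BV=0$ and $MV=E$. It follows that $E^TQ^{-T}M=V^TM=E^T$. Component $j$ of (3.2) is therefore $x_j^{k+1}=\tilde x_j^k$.

**Remark 3.2** The operator $Q$ is block triangular in the order $2,\dots,m,1$, so (3.2) requires only forward and backward substitutions. Corrections of the form (3.2) with $0\prec M\prec Q+Q^T$, and the contraction argument for them, are due to He and Yuan [7]. What we add is a choice of $M$ that leaves any prescribed follower $j$ untouched.

**Remark 3.3** Under simultaneous play, no follower has to be controlled. Put $r^k=\sum_iA_ix_i^k-b$, and let the leader announce

$$\lambda^k=\mu^k+(1-1/m)r^k,\qquad\mu^{k+1}=\mu^k-r^{k+1}/m.$$

This is the exchange method [10, 11], a convergent instance of Douglas-Rachford splitting [4]. With $u^k=(x^k,\mu^k)$, the simultaneous subproblems give

$$(u^{k+1}-u)^TF(u^{k+1})\le\langle u^{k+1}-u,\,u^k-u^{k+1}\rangle_J,\quad\forall u\in\mathcal U,$$

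where $\|(x,\mu)\|_J^2=\sum_i\|A_ix_i\|^2-\frac1m\|\sum_iA_ix_i\|^2+m\|\mu\|^2$. Since $0\le\|u\|_J^2\le m\|u\|_A^2$, summation shows that the average of $u^1,\dots,u^N$ has gap at most $m/(2N)$.

## 4 Convergence result

**Lemma 4.1** *The operator $M$ is positive definite, and $S=QM^{-1}Q^T$ satisfies $\|S\|\le12m^2(m+1)$. For an admissible problem and every $u\in\mathcal U$, Algorithm 3.1 satisfies*

$$\|v^{k+1}-v\|_S^2\le\|v^k-v\|_S^2-2(\tilde u^k-u)^TF(\tilde u^k)-2\alpha\|d^k\|^2.\tag{4.1}$$

*Proof* Since $d=Bd+Vd_j$, (3.3) gives

$$\|d\|^2\le3\big(\|Bd\|^2+\|d_j\|^2\big)\le\frac3\alpha d^TMd.$$

Each of the $m$ components of $Qd$ has norm at most $\sqrt m\|d\|$, so $\|Q\|\le m$. This proves the first assertion.

Write $d_{-j}$ for $d$ without component $j$. By (3.3), $(Bd)_j=0$ and $\|(Vd_j)_{-j}\|=\|d_j\|$. Hence $\|Bd\|^2\le2\|d\|^2$. Also, $d_j$ is a signed sum of $Ld$ and the other $m-1$ components of $d$, so

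$$\|d\|^2\le(m+1)\big(\|d_{-j}\|^2+\|Ld\|^2\big).$$

Together with (3.1), these bounds give

$$2d^TQd-d^TMd=\|d_{-j}\|^2+\|Ld\|^2-\alpha\|Bd\|^2\ge2\alpha\|d\|^2.\tag{4.2}$$

By the definition of $\tilde\lambda^k$ and (2.1),

$$\sum_iA_i\tilde x_i^k-b=Ld^k,\qquad p_i^k=\tilde\lambda^k+\sum_{h=2}^id_h^k.$$

Adding the inequalities (1.3) therefore yields

$$(\tilde u^k-u)^TF(\tilde u^k)\le(\tilde v^k-v)^TQd^k.\tag{4.3}$$

Finally, (3.2) gives

$$\|v^{k+1}-v\|_S^2=\|v^k-v\|_S^2-2(\tilde v^k-v)^TQd^k-2(d^k)^TQd^k+(d^k)^TMd^k.$$

Inserting (4.2) and (4.3) proves (4.1). □

**Theorem 4.2** *For every admissible problem, the sequences $\{u^k\}$ and $\{\tilde u^k\}$ of Algorithm 3.1 converge to a solution. Moreover,*

$$\operatorname{gap}\Big(\frac1N\sum_{k=0}^{N-1}\tilde u^k\Big)\le\frac{6m^2(m+1)}N.$$

*Proof* By monotonicity, $(\tilde u^k-u)^TF(\tilde u^k)\ge(\tilde u^k-u)^TF(u)$. Summing (4.1) gives the gap bound.

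If $u$ is a solution, the last expression is nonnegative. Thus $\|v^k-v\|_S$ is nonincreasing and $d^k\to0$. The rank assumption and the identity $\sum_iA_i\tilde x_i^k-b=Ld^k$ show that $\{\tilde u^k\}$ is bounded. By (4.3) and continuity, any cluster point $u^\infty$ is a solution. Taking $u=u^\infty$ in (4.1) gives $v^k\to v^\infty$. The same identity then gives convergence of the first block. □

## 5 Counterexamples

Let $\nu\ge2$, and choose free followers $2\le j_1<j_2$. For Theorems 5.2 and 5.3, it suffices to treat three followers and a leader who sets only the multiplier.

Indeed, given such an example, put its three followers in positions $1,j_1,j_2$. If $m>3$, append one coordinate, with right-hand side zero, to the constraint. Give each remaining follower the set $\mathbb R$, the mapping $f_i(x)=x$, and the unit vector of the new coordinate as $A_i$. The problem and the sweeps then split into two independent parts. The added part has the unique solution zero, and the leader can simulate it herself. Her corrections do not affect the responses in the original part. By testing with points whose added components vanish, we also see that gap lower bounds carry over.

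In all examples, $\mathcal X_i=\mathbb R^{n_i}$ and $b=0$.

**Example 5.1** A problem on which every leader fails.

The first follower absorbs the multiplier. The second spirals into his equilibrium, making many turns at a sequence of small radii. The third converts these turns into motion away from the solution set.

For $n\ge1$, put

$$a_n=2^{-20^n},\qquad\varepsilon_n=a_n^3,\qquad\omega_n=a_n^6.$$

For $\rho\ge0$, let $\phi(\rho)=3\min\{(\rho-1)_+,2\}$ and $\chi(\rho)=\min\{(\rho-2)_+,1\}$. On $\mathbb C$, define $R(0)=0$ and

$$R(y)=\Big(\frac{\phi(|y|)}{|y|}+\mathrm i\chi(|y|)\Big)y,\qquad g(y)=\sum_{n\ge1}\omega_na_{n+1}R(y/a_{n+1}).$$

The map $R$ is Lipschitz. In the polar frame at radius $\rho$, the symmetric part of its Jacobian is almost everywhere

$$\begin{pmatrix}\phi'&\rho\chi'/2\\ \rho\chi'/2&\phi/\rho\end{pmatrix}.$$

Outside $2<\rho<3$, this matrix is diagonal and nonnegative. Inside, $\phi'=3$, $\phi/\rho\ge3/2$ and $0\le\rho\chi'/2\le3/2$, so it is positive definite. Thus $R$ and $g$ are Lipschitz and monotone.

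Let $\psi(\xi)=\int_0^\xi\min\{\eta_+,1\}\,d\eta$. For $z=(w,t,s)\in\mathbb R^3$, write $\sigma=t+s$ and define

$$\Psi(z)=\sum_{n\ge1}\omega_n\big[\psi(w-\varepsilon_n\sigma)+\psi(-w-\varepsilon_n\sigma)+\psi(s-t/n)\big].$$

This function is convex and nonnegative, and its gradient is Lipschitz. The problem has $l=4$ and the following data:

| Follower | Decision | $A_ix_i$ | $f_i$ |
|---|---|---|---|
| 1 | $x_1\in\mathbb R^4$ | $x_1$ | $0$ |
| 2 | $y\in\mathbb C$ | $(\operatorname{Re}y,\operatorname{Im}y,0,0)$ | $g$ |
| 3 | $z=(w,t,s)$ | $(w,0,t,s)$ | $\nabla\Psi$ |

The origin is a solution. Every solution has $\lambda=0$, hence $\nabla\Psi(z)=0$ and $\Psi(z)=0$. This forces $s\le t/n$ for all $n$. Therefore

$$s\le0\quad\text{at every solution.}\tag{5.1}$$

Let sweep $k$ use $H=\beta_kI$, where $0<\inf\beta_k\le\sup\beta_k<\infty$, and put $\tau_k=1/\beta_{k-1}$. By (2.2), $p_1^k=0$ whatever $\lambda^k$ is. Hence (2.1) and (2.2) give

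$$y^k+\tau_kg(y^k)=y^{k-1},\qquad z^k+\tau_k\nabla\Psi(z^k)=z^{k-1}+\big(\operatorname{Re}(y^{k-1}-y^k),0,0\big).\tag{5.2}$$

In this example, $c$ and $C$ denote positive constants that depend only on the starting point and the bounds on $\beta_k$.

**Lemma 5.1** *Suppose $y^0\ne0$. Then $|y^k|$ decreases to zero. For large $n$, let $e_n$ be the last index with $|y^k|\ge a_n/2$. Then $e_n\le a_n^{-18}$, and*

$$I_n=\{k:a_n/2\le|y^k|\le a_n\}$$

*is an interval of at least $c\omega_n^{-2}$ indices. Within $I_n$, the argument of $y^k$ decreases by between $c\omega_n$ and $C\omega_n$ at each step.*

*Proof* Write $g(y)=(D(|y|)+\mathrm i\Omega(|y|))y$, where $D,\Omega\ge0$. With $\rho_k=|y^k|$, (5.2) becomes

$$y^{k-1}=\big(1+\tau_kD(\rho_k)+\mathrm i\tau_k\Omega(\rho_k)\big)y^k.\tag{5.3}$$

Thus $\rho_k$ is positive and nonincreasing. For $\rho\ge a_n/2$ we have $\Omega(\rho)\ge\omega_n$. Hence $\rho_{k-1}^2\ge(1+c\omega_n^2)\rho_k^2$ as long as $\rho_k\ge a_n/2$. It follows that $\rho_k\to0$ and, for large $n$,

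$$e_n\le C\omega_n^{-2}\log(2\rho_0/a_n)\le a_n^{-18}.$$

For $\rho\le a_n$, the first $n-1$ terms of $g$ vanish, so $D(\rho),\Omega(\rho)\le4\omega_n$. By (5.3), for large $n$ the first $\rho_k$ that is at most $a_n$ is at least $3a_n/4$.

For $a_n/2\le\rho\le a_n$, we have the sharper bounds

$$\omega_n\le\Omega(\rho)\le2\omega_n,\qquad D(\rho)\le24\omega_na_{n+1}/a_n\le\omega_n^2.$$

On $I_n$, the factor in (5.3) therefore has modulus at most $1+C\omega_n^2$ and argument between $c\omega_n$ and $C\omega_n$. The step that leaves $I_n$ has modulus at most $1+C\omega_n$. The remaining assertions follow. □

**Theorem 5.2** *Let $\nu\ge2$. There is an admissible problem with $l\le5$ and Lipschitz mappings, all but one of which are gradients of convex functions, that has the following property. Take any starting point with $x_{j_1}^0\ne0$, any multipliers and controlled decisions, and any penalties $H=\beta_kI$ with $0<\inf\beta_k\le\sup\beta_k<\infty$. Then the distance from $x^k$ to the set of primal solutions tends to infinity.*

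*Proof* We use Example 5.1. By (5.1), it suffices to prove $s^k\to\infty$. Define

$$\alpha_n^k=\tau_k\omega_n\big[\psi'(w^k-\varepsilon_n\sigma^k)+\psi'(-w^k-\varepsilon_n\sigma^k)\big],\qquad\gamma_n^k=\tau_k\omega_n\psi'(s^k-t^k/n).$$

Both lie in $[0,C\omega_n]$. Put

$$\zeta^k=w^k+\operatorname{Re}y^k,\qquad\Pi^k=\sum_{h=1}^k\sum_{n\ge1}\varepsilon_n\alpha_n^h.$$

The sequence $\Pi^k$ is nondecreasing. The three components of (5.2) give

$$|\zeta^k-\zeta^{k-1}|\le\sum_n\alpha_n^k,\qquad t^k\ge t^0+\Pi^k,\qquad\sigma^k\le\sigma^0+2\Pi^k,\tag{5.4}$$

$$s^k-s^{k-1}=\Pi^k-\Pi^{k-1}-\sum_n\gamma_n^k.\tag{5.5}$$

*Step 1: $\Pi^{e_n}\ge1/a_n$ for all large $n$.*

Suppose this fails for a large $n$. Then (5.4) gives $\varepsilon_n\sigma^k\le3a_n^2\le a_n/16$ on $I_n$.

By Lemma 5.1, $I_n$ contains at least $c/\omega_n$ disjoint intervals, each of length at most $C/\omega_n$, in which $y^k$ makes two full turns. Let $J$ be one of them. Each of the sets

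$$J^\pm=\{k\in J:\pm\operatorname{Re}y^k\ge a_n/4\}$$

has at least $c/\omega_n$ elements. We claim that

$$\sum_{k\in J}\sum_{h\le n}\alpha_h^k\ge ca_n.\tag{5.6}$$

If $|w^k|\ge a_n/8$ throughout $J^+$ or throughout $J^-$, then $\alpha_n^k\ge c\omega_na_n$ on that set, and (5.6) follows. Otherwise, $\zeta^k>a_n/8$ at some index of $J^+$ and $\zeta^k<-a_n/8$ at some index of $J^-$. Then (5.4) gives $\sum_{k\in J}\sum_h\alpha_h^k\ge a_n/4$. The terms with $h>n$ contribute at most $C\omega_{n+1}/\omega_n\le a_n/8$, so (5.6) holds again.

Since $\varepsilon_h\ge\varepsilon_n$ for $h\le n$, summing (5.6) over the intervals gives

$$\Pi^{e_n}\ge c\,\varepsilon_na_n/\omega_n=c\,a_n^{-2}.$$

For large $n$, this contradicts the supposition.

*Step 2: $s^k\to\infty$.*

Let $n$ be large, and put $B_n=1/(2na_{n-1})$. This sequence increases to infinity. By Step 1 and (5.4), $t^k\ge nB_n$ for $k\ge e_{n-1}$. At such an index, $s^k\le B_n$ implies $\gamma_h^k=0$ for all $h\le n$. The remaining terms satisfy

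$$\sum_{k\le e_n}\sum_{h>n}\gamma_h^k\le C\omega_{n+1}e_n\le1.$$

Fix $k$ with $e_{n-1}\le k\le e_n$. Sum (5.5) starting from the last index in $(e_{n-1},k]$ at which $s>B_n$, or from $e_{n-1}$ if there is none. We obtain

$$s^k\ge\min\big\{B_n,\ s^{e_{n-1}}+\Pi^k-\Pi^{e_{n-1}}\big\}-1.\tag{5.7}$$

The increments of $s$ and $\Pi$ are bounded, so $|s^{e_{n-1}}|+\Pi^{e_{n-1}}\le Ca_{n-1}^{-18}$. On the other hand, $\Pi^{e_n}\ge a_{n-1}^{-20}$. Hence (5.7) gives $s^{e_n}\ge B_n-1$. Applying (5.7) with $n+1$ in place of $n$, we get $s^k\ge B_n-2$ for $e_n\le k\le e_{n+1}$. Thus $s^k\to\infty$. □

The leader in Theorem 5.2 may know the whole problem and its solutions. Taking arithmetic means does not help her, because the means of $s^k$ also tend to infinity. The next result concerns problems with a unique solution and allows any form of post-processing.

**Example 5.2** A solution that the sweeps do not reveal.

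An *$N$-sweep strategy* chooses multipliers and controlled decisions from the previous responses of all followers, possibly at random. After $N$ sweeps it outputs an arbitrary point $\bar u\in\mathcal U$. It may depend on the $A_i$, the $\mathcal X_i$ and $b$, but it has no other access to the $f_i$.

We first construct a reference problem. Fix $N\ge2$ and put

$$K=\lceil\log_4N\rceil,\qquad d=\lceil8\ln(6N)\rceil,\qquad\theta_n=2^{-n},\qquad g_n=\theta_n^2+\mathrm i\theta_n.$$

Let $G=\operatorname{diag}(g_1,\dots,g_K)$ and $\xi=(1,\dots,1)\in\mathbb C^K$. The constraint space is $\mathbb C^K\times\mathbb R^d$, and the data are as follows:

| Follower | Decision | $A_ix_i$ | Reference mapping |
|---|---|---|---|
| 1 | $x_1\in\mathbb C^K$ | $(x_1,0)$ | $0$ |
| 2 | $(y,v)\in\mathbb C^K\times\mathbb R^d$ | $(y,v)$ | $(G(y-\xi),v)$ |
| 3 | $(z,w)\in\mathbb C^K\times\mathbb R^d$ | $(z,w)$ | $(Gz,w)$ |

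Start from the origin with $H=I$. The $\mathbb C^K$ component of $p_1^k$ vanishes. By (2.1) and (2.2), for every choice of multipliers,

$$(I+G)(y^k-\xi)=y^{k-1}-\xi,\qquad(I+G)z^k=z^{k-1}+G(y^k-\xi).$$

Consequently,

$$y_n^k=1-(1+g_n)^{-k},\qquad z_n^k=-kg_n(1+g_n)^{-k-1}.\tag{5.8}$$

The factor $k$ expresses a resonance between followers 2 and 3. We have

$$|g_n-1|^2\le1-\tfrac34\theta_n^2,\qquad|1+g_n|^2\le\exp(4\theta_n^2).$$

For $1\le k\le N$, choose $n\in\{1,\dots,K\}$ with $1/4\le k\theta_n^2\le1$. Then

$$\|z^k\|^2-\|(G-I)z^k\|^2\ge\tfrac34k^2\theta_n^4e^{-4(k+1)\theta_n^2}\ge\tfrac3{64}e^{-5}>3\cdot10^{-4}.\tag{5.9}$$

This margin does not depend on $k$ or $N$. We use it to insert a hidden solution at a bounded distance from the start. The final counting argument is standard in oracle complexity [17], as is the use of Kirszbraun's theorem to interpolate operators [18].

**Theorem 5.3** *There is an absolute constant $c_*>0$ with the following property. Let $\nu\ge2$, $H=I$, $u^0=0$ and $N\ge2$. For every $N$-sweep strategy, there is an admissible problem with $l=O(\log N)$ such that*

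(i) *$f_1=0$, and $f_2,\dots,f_m$ are $2$-Lipschitz and strongly monotone, with moduli that may depend on $N$;*

(ii) *the solution $u^*$ is unique, and $\|u^*\|_A\le1/2$;*

(iii) *the output satisfies $\operatorname{gap}(\bar u)\ge c_*$ with probability at least $1/3$.*

*Proof* Put $\delta=1/200$. On the sphere of radius $\delta$ in $\mathbb R^d$, choose a maximal set $\mathcal S=-\mathcal S$ whose points are at mutual distance at least $\delta$. The open balls of radius $\delta$ around these points cover the sphere. Fact (b) gives $|\mathcal S|\ge e^{d/8}\ge6N$.

Define $y^*\in\mathbb C^K$ by $y_n^*=1$ for $n\le20$ and $y_n^*=0$ otherwise. For each $a\in\mathcal S$, we replace the reference mappings by $f_2=I+T_2$ and $f_3=I+T_3$, where $T_2$ and $T_3$ are constructed below.

*Step 1: the second follower.* Prescribe

$$T_2(y^k,v)=\big(G(y^k-\xi)-y^k,\,0\big)\quad\text{for }1\le k\le N,\ \|v-a\|\ge\delta/2,$$

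$$T_2(y^*,a)=(-y^*,0).$$

On the points of the first line, $T_2$ has Lipschitz constant at most $\|G-I\|<1$. To compare such a point with $(y^*,a)$, write $\eta=y^k-\xi$. Then $|\eta_n|\le1$ by (5.8), and $\|G\eta\|^2\le2\langle G\eta,\eta\rangle$ because $\|G-I\|<1$. Therefore

$$\begin{aligned}\|T_2(y^k,v)-T_2(y^*,a)\|^2&=\|y^k-y^*\|^2+\|G\eta\|^2-2\langle G\eta,\eta\rangle-2\langle G\eta,\xi-y^*\rangle\\&\le\|y^k-y^*\|^2+2\sum_{n>20}|g_n|\\&\le\|y^k-y^*\|^2+2^{-18}<\|y^k-y^*\|^2+\delta^2/4.\end{aligned}$$

The last quantity is at most the squared distance between the two points. These bounds do not depend on $v$, and there are finitely many $k$. Hence $T_2$ has Lipschitz constant less than one on its domain.

*Step 2: the third follower.* Prescribe

$$T_3(z^k,w)=\big((G-I)z^k,\,0\big)\quad\text{for }1\le k\le N,\ w\in\mathbb R^d,$$

$$T_3(0,-a)=(0,2a),\qquad T_3\big(0,-\tfrac34a\big)=\big(0,\tfrac{43}{20}a\big).$$

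On the points of the first line, the Lipschitz constant is again at most $\|G-I\|$. The two extra points are at distance $\delta/4$, and their images are at distance $3\delta/20$. The image of either extra point has squared distance from $T_3(z^k,w)$ at most

$$\|(G-I)z^k\|^2+5\delta^2<\|z^k\|^2,$$

by (5.9). Thus $T_3$ also has Lipschitz constant less than one.

Extend $T_2$ and $T_3$ by Kirszbraun's theorem. Then $f_2$ and $f_3$ are $2$-Lipschitz and strongly monotone. Call the resulting problem $\mathcal P_a$.

*Step 3: the solution and a test point.* We have $f_2(y^*,a)=f_3(0,-a)=(0,a)$. Hence $\mathcal P_a$ is solved by

$$x_1=-y^*,\qquad x_2=(y^*,a),\qquad x_3=(0,-a),\qquad\lambda=(0,a).$$

Strong monotonicity makes $x_2$ and $x_3$ unique, and they determine $x_1$ and $\lambda$.

Let $u_a$ be this solution with $x_3$ replaced by $(0,-\frac34a)$. Both points have $\|\cdot\|_A$ less than $7$. The only nonzero blocks of $F(u_a)$ are the third block $(0,\frac25a)$ and the constraint residual $(0,\frac14a)$. For any $\bar u$, let $\bar w$ and $\bar\mu$ be the $\mathbb R^d$ components of $\bar x_3$ and $\bar\lambda$. Then

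$$(\bar u-u_a)^TF(u_a)=\frac{\delta^2}{20}+\Big(\frac25\bar w+\frac14\bar\mu\Big)^Ta.\tag{5.10}$$

*Step 4: counting.* Fix the random choices of the strategy, and run it on the reference problem. Let $v^1,\dots,v^N$ be the $\mathbb R^d$ components of the responses of follower 2, and let $\bar u$ be the output.

The open balls of radius $\delta/2$ around the points of $\mathcal S$ are disjoint. Hence, for all but at most $N$ elements $a\in\mathcal S$, we have $\|v^k-a\|\ge\delta/2$ for every $k$. For such an $a$, the mappings of $\mathcal P_a$ agree with the reference mappings at every response. Since subproblem solutions are unique, induction shows that the run on $\mathcal P_a$ is identical and has the same output.

Because $\mathcal S=-\mathcal S$, the last term of (5.10) is nonnegative for at least half of the elements of $\mathcal S$. So for a fraction at least $1/2-1/6=1/3$ of them, the output on $\mathcal P_a$ makes (5.10) at least $\delta^2/20$. Averaging over the random choices, we find one $a$ for which this happens with probability at least $1/3$.

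Finally, replace every mapping $f(x)$ by $f(14x)/14$. Strategies for the original and rescaled families correspond under division of all vectors by $14$. The solution and the test point now have norm at most $1/2$, and (5.10) is divided by $196$. The theorem follows with $c_*=\delta^2/3920$. □

On the same problems, simultaneous play reaches a gap below $c_*$ after $\lfloor m/(2c_*)\rfloor+1$ rounds, by Remark 3.3. Theorems 4.2, 5.2 and 5.3 together give the announced characterization.

**Corollary 5.4** *Fix $m\ge2$, a set $\mathcal C$ of controlled followers, and $H=I$. The following statements are equivalent.*

(a) *At most one of the followers $2,\dots,m$ is free.*

(b) *For every admissible problem and starting point, some sequence of multipliers and controlled decisions makes $x^k$ converge to a primal solution.*

(c) *For every $\epsilon>0$, there are $N$ and an $N$-sweep strategy whose output has gap at most $\epsilon$ on every admissible problem, in every dimension.*

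**Example 5.3** Identical strongly monotone followers.

In the first two examples, follower 1 has a zero mapping. A weaker obstruction remains when all followers are identical, linear and strongly monotone. It is an instance of the limitation that unstable zero dynamics impose in control theory [19]. Let $m\ge3$ and $\mathcal C=\emptyset$, fix $\theta\in(\pi/m,\pi/2)$, and take

$$x_i\in\mathbb C,\qquad A_i=H=I,\qquad f_i(x)=\rho e^{-\mathrm i\theta}x\quad(\rho>0).$$

Start from $x_2^0=1$ and $x_i^0=0$ for $i\ne2$.

**Proposition 5.5** *For every nonnegative sequence $\delta_k\to0$, there is $\rho>0$ with the following property. Any multiplier sequence that achieves $|\sum_ix_i^k|\le\delta_k$ for all $k\ge1$ makes $\|x^k\|$ grow at least exponentially.*

*Proof* Let $\zeta=e^{2\pi\mathrm i/m}$ and $c_i=\zeta^{i-1}-1$, so that $c_1=c_{m+1}=0$. Put $q^k=\sum_ic_ix_i^k$, $r^k=\sum_ix_i^k$ and $h=(\zeta-1)\rho e^{-\mathrm i\theta}$. By (2.1) and (2.2),

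$$q^{k+1}-q^k=\sum_{i=2}^mc_i(p_{i-1}^k-p_i^k)=\sum_{i=1}^m(c_{i+1}-c_i)p_i^k=h(q^{k+1}+r^{k+1}).$$

Iterating gives

$$q^0=(1-h)^Nq^N-h\sum_{k=1}^N(1-h)^{k-1}r^k.$$

The argument of $h$ is $\pi/2+\pi/m-\theta\in(0,\pi/2)$. So for small $\rho$, $|1-h|\le1-c\rho$ with $c>0$ independent of $\rho$. The last term above has modulus at most $2\rho\sum_{k\ge1}(1-c\rho)^{k-1}\delta_k$, which tends to zero with $\rho$. Since $q^0=\zeta-1\ne0$, a sufficiently small $\rho$ gives $|q^N|\ge\frac12|q^0|(1-c\rho)^{-N}$ for every $N$. □

## 6 Conclusion

For admissible monotone problems solved by exact sweeps in a fixed order, the leader must control all but at most one of the followers after the first. With that much control, a linear correction converges at the rate $O(1/N)$. With less, convergence can fail even if she knows the entire problem, and finding an approximate equilibrium from the responses can take exponentially many sweeps. If every player is to keep control of his own decision, simultaneous play works for every $m$, whereas sequential play works in general only for $m\le2$.

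Two questions remain. First, the problem of Theorem 5.2 has an unbounded solution set, and we do not know whether a fully informed leader can fail on a problem with a unique solution. Second, our counterexamples use a fixed order and subproblems without added proximal terms. The amount of control needed when either condition is relaxed is not determined here.

## References

1. Yan, X, Wen, R: A new parallel splitting augmented Lagrangian-based method for a Stackelberg game. J. Inequal. Appl. **2016**, 108 (2016)
2. Gabay, D, Mercier, B: A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Comput. Math. Appl. **2**, 17-40 (1976)
3. He, BS: Parallel splitting augmented Lagrangian methods for monotone structured variational inequalities. Comput. Optim. Appl. **42**, 195-212 (2009)
4. Eckstein, J, Bertsekas, DP: On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. **55**, 293-318 (1992)
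5. Chen, C, He, BS, Ye, Y, Yuan, X: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program. **155**, 57-79 (2016)
6. He, BS, Tao, M, Yuan, X: Alternating direction method with Gaussian back substitution for separable convex programming. SIAM J. Optim. **22**, 313-340 (2012)
7. He, BS, Yuan, X: On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization. arXiv:2204.11522 (2022)
8. Hong, M, Luo, ZQ: On the linear convergence of the alternating direction method of multipliers. Math. Program. **162**, 165-199 (2017)
9. Xu, K, Wang, X: AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396 (2026)
10. Spingarn, JE: Applications of the method of partial inverses to convex programming: decomposition. Math. Program. **32**, 199-223 (1985)
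11. Boyd, S, Parikh, N, Chu, E, Peleato, B, Eckstein, J: Distributed optimization and statistical learning via the alternating direction method of multipliers. Found. Trends Mach. Learn. **3**, 1-122 (2011)
12. Ryu, EK: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. **182**, 233-273 (2020)
13. Malitsky, Y, Tam, MK: Resolvent splitting for sums of monotone operators with minimal lifting. Math. Program. **201**, 231-262 (2023)
14. He, BS, Yuan, X: On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method. SIAM J. Numer. Anal. **50**, 700-709 (2012)
15. Kirszbraun, MD: Über die zusammenziehende und Lipschitzsche Transformationen. Fundam. Math. **22**, 77-108 (1934)
16. Ball, K: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp. 1-58. Cambridge University Press, Cambridge (1997)
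17. Nemirovski, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
18. Ryu, EK, Taylor, AB, Bergeling, C, Giselsson, P: Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J. Optim. **30**, 2251-2271 (2020)
19. Qiu, L, Davison, EJ: Performance limitations of non-minimum phase systems in the servomechanism problem. Automatica **29**, 337-349 (1993)
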